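\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathbb I_d}
\newcommand{\e}{\mathrm e}
\newcommand{\dif}{\mathrm d}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title[A short proof of Zhang's estimates]{A short proof of Zhang's estimates for the probability flow ODE and its particle approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{{\it Keywords:} Sampling, probability flow ODE, particle approximation, Alekseev--Gr\"obner formula}

\begin{abstract}
X. Zhang proved that an explicit ODE carries the standard normal law to any compactly supported law at an explicit rate, and that its $N$-particle approximation has error $O(N^{-1/2})$ with a dimension-free constant. We give a short proof of both results, with the same hypotheses and constants. After a change of scale, they follow from one chain-rule identity applied to two different paths. The first result uses the mean of a certain random vector, and the second uses its variance. The proof needs no partial differential equation, no Jacobian determinant and no estimate for a difference of quotients.
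\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Background}

A probability flow ODE \cite{SD21} turns Gaussian noise into a sample from a target law $\mu_0$. Its drift is a quotient of two integrals against $\mu_0$. When $\mu_0$ is known only through $N$ observations, one can replace both integrals by empirical averages. Two things must then be checked: that the exact flow reaches $\mu_0$, and that the empirical flow stays close to the exact one. Zhang \cite{Zh24} established both, quantitatively, for every compactly supported target. The purpose of this note is to derive his two theorems from a single elementary argument.

\subsection{Main results}

Let $\mu_0$ be a probability measure on $\R^d$ with compact support $S$, and let $\eta\sim\mu_0$. Write $\|\cdot\|_q$ for the $\ell^q$-norm, $|\cdot|:=\|\cdot\|_2$, and
$$
K_q:=\max_{y\in S}\|y\|_q,\qquad K:=K_2.
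$$
The bounds in \cite{Zh24} are stated with $\sup_\omega\|\eta(\omega)\|_q$, which is at least $K_q$. The equation under study is
\begin{equation}\label{ODE}
\dot Y_t=b_t(Y_t),\qquad
b_t(x):=\frac{\E\big[(\eta-x)\,\e^{-|x-t\eta|^2/(2(1-t)^2)}\big]}{(1-t)\,\E\,\e^{-|x-t\eta|^2/(2(1-t)^2)}},\qquad Y_0\sim N(0,\Id).
\end{equation}

The first statement is \cite[Theorem 1.1]{Zh24}. Theorem \ref{ThFlow} gives its general form.

\begin{theorem}\label{Th1}
For $t\in[0,1)$ the field $b_t$ is $C^\infty$, and
$$
\langle x-y,b_t(x)-b_t(y)\rangle\le\Big[\frac{tK^2}{(1-t)^2}-1\Big]\frac{|x-y|^2}{1-t},\qquad x,y\in\R^d.
$$
Equation \eqref{ODE} has exactly one solution on $[0,1)$. The law $\mu_t$ of $Y_t$ satisfies the Wasserstein bound $\cW_2(\mu_t,\mu_0)\le(K+\sqrt d)(1-t)$, and for every $M>0$,
$$
\mathbb P\big(\|Y_t\|_\infty\ge tK_\infty+\sqrt2(1-t)M\big)\le1-(1-\operatorname{erfc}(M))^d,
$$
where $\operatorname{erfc}(M):=\frac2{\sqrt\pi}\int_M^\infty\e^{-u^2}\dif u$.
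\end{theorem}

Next let $\eta_1,\dots,\eta_N$ be independent copies of $\eta$, independent of $Y_0$. Let $Y^N$ solve \eqref{ODE} with $\mu_0$ replaced by $\mu_0^N:=\frac1N\sum_j\delta_{\eta_j}$ and with $Y_0^N=Y_0$. The second statement is \cite[Theorem 1.3]{Zh24}, with the better exponent of \cite[Theorem 3.2]{Zh24}. Theorem \ref{ThPart} gives its general form.

\begin{theorem}\label{Th2}
For all $N\ge1$ and $t\in[0,1)$,
$$
\E|Y_t-Y^N_t|\le\frac{2Kt}{\sqrt N}\,\e^{K^2t^2/(2(1-t)^2)}.
$$
\end{theorem}

Here is the idea. In the variables $s=t/(1-t)$ and $Z_s=Y_t/(1-t)$, equation \eqref{ODE} reads $\dot Z_s=m_s(Z_s)$, where $m_s(x)=\E[\eta\mid Y_0+s\eta=x]$. For any path $X$ starting at $Y_0$, the chain rule expresses $X_s-Z_s$ through the defect $\dot X_r-m_r(X_r)$. We use this twice.
\begin{itemize}
\item On the straight line $X_r=Y_0+r\eta$, the defect has conditional mean zero. This identifies the law of $Z_s$ and gives Theorem \ref{Th1}.
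\item On the particle path $X_r=Z^N_r$, the defect is a quotient with a random denominator. By the previous point, that denominator is the density of $Z_r^N$ given the data, so it cancels when we take expectations. What remains is an average of $N$ centered terms, which gives Theorem \ref{Th2}.
\end{itemize}

\subsection{Related works}

To identify the law of $Y_t$, Zhang \cite{Zh24} derives a continuity equation for the candidate density from the heat equation. He then constructs the density of $Y_t$ from the Jacobian of the flow, shows that it solves the same equation, and compares the two by an $L^2$ energy estimate. The treatments in \cite{ABE23,GHJ23,LCB23,LGL23,WWMW24,Zh25} also go through the continuity equation. Several of them allow unbounded targets, which we do not consider.

For the particle estimate, Zhang measures the drift error along the exact path. This calls for a perturbation bound for quotients \cite[Lemma 3.1]{Zh24}, separate variance estimates for numerator and denominator, and a weighted Jensen inequality on $\R^d$. Lemma \ref{LeCancel} below replaces these steps by an identity and a single variance. We know of no other proof of Theorem \ref{Th2}; the particle estimates in the sequel \cite{Zh25} concern SDEs.

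The tools we use are known. Division by the noise level appears in Step 3 of the proof of \cite[Theorem 2.8]{Zh24}, where it gives the pathwise bound, and we obtain the pathwise, tail and Wasserstein bounds essentially as there. Using the ratio of signal and noise as a clock is common; see \cite{WWMW24}. The covariance formula in Lemma \ref{LeMean} and the Gaussian moment in \eqref{Shift} are standard and also occur in \cite{Zh24}. Identity \eqref{AG} is the Alekseev--Gr\"obner formula \cite{Al61,Gr60}, applied to flow matching in \cite{BDD24,GHJ23}. The proof of Lemma \ref{LeLaw} is the classical duality argument for transport equations \cite[Section 8.1]{AGS08}, run directly on sample paths. Formula \eqref{Cancel} is the usual centering of a ratio estimator, and a similar cancellation of a normalizing sum underlies the training objective of \cite{XTJ23}.

Our contribution is the arrangement, and chiefly the choice of the particle path. Benton, Deligiannidis and Doucet \cite[Section 3.1]{BDD24} mention the option of measuring the drift error along the approximate path. They set it aside because, for a learned drift, there is little control of the error along that path. For the empirical drift, the marginal laws of the approximate path are known exactly.

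\subsection{Organization}

Section 2 sets up the rescaled flow and proves Theorem \ref{Th1}. Section 3 applies it to the empirical measure and proves Theorem \ref{Th2}. Both sections allow the general noise schedules of \cite{Zh24}, and no result of that paper is assumed. Its later applications, to weighted sampling and to optimization, are not discussed.

\section{Proofs of main results}

From now on $\xi:=Y_0\sim N(0,\Id)$ is independent of $\eta$, and $\|\cdot\|_\op$ is the Euclidean operator norm.

\subsection{The rescaled drift}

For $r\in\R$ and $x,y\in\R^d$, put
$$
L_r(x,y):=\e^{r\langle x,y\rangle-r^2|y|^2/2}.
$$
Then $L_r(\cdot,y)$ is the density of $N(ry,\Id)$ with respect to $N(0,\Id)$, and $L_r^2=\e^{r^2|y|^2}L_{2r}$. Hence, for bounded measurable $g$,
\begin{equation}\label{Shift}
\E g(\xi+ry)=\E[g(\xi)L_r(\xi,y)],\qquad \E[L_r(\xi,y)^2]=\e^{r^2|y|^2}.
\end{equation}
Define
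\begin{equation}\label{Def}
\boxed{\,m_r(x):=\frac{\E[\eta L_r(x,\eta)]}{\E L_r(x,\eta)},\qquad A_r(x,y):=(y-m_r(x))L_r(x,y).\,}
\end{equation}

\begin{lemma}\label{LeMean}
The map $(r,x)\mapsto m_r(x)$ is $C^\infty$ and takes values in the convex hull of $S$. For $r\ge0$ and $x\in\R^d$ we have $\|\nabla m_r(x)\|_\op\le K^2r$ and
\begin{equation}\label{Moments}
\E A_r(x,\eta)=0,\qquad \E|A_r(\xi,\eta)|^2\le4K^2\e^{K^2r^2}.
\end{equation}
\end{lemma}

\begin{proof}
The vector $m_r(x)$ is the mean of the probability measure $\pi(\dif y)\propto L_r(x,y)\mu_0(\dif y)$ on $S$. As $S$ is compact, we may differentiate under the expectations any number of times. Since $\nabla_xL_r=ryL_r$, we get $\nabla m_r(x)=r\operatorname{Cov}(\pi)$, a symmetric matrix between $0$ and $rK^2\Id$. The equality in \eqref{Moments} restates the definition of $m_r$. The inequality follows from $|\eta-m_r|\le2K$ and \eqref{Shift}.
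\end{proof}

\subsection{Probability measure flows}

Let $s\mapsto\Phi_{r,s}(x)$ be the solution of $\dot z_s=m_s(z_s)$ with $z_r=x$. Because $m$ is smooth and bounded, this solution is unique, exists for all times, and is $C^1$ jointly in $(r,s,x)$. Its derivative in $x$ solves the linearized equation (see \cite[Chapter V]{Ha02}).

\begin{lemma}\label{LeAG}
For $0\le r\le s$ and $x\in\R^d$,
\begin{equation}\label{Lip}
\|\nabla\Phi_{r,s}(x)\|_\op\le\e^{K^2(s^2-r^2)/2}.
\end{equation}
For every $C^1$ path $X:[0,s]\to\R^d$, the curve $r\mapsto\Phi_{r,s}(X_r)$ runs from $\Phi_{0,s}(X_0)$ to $X_s$ with velocity
\begin{equation}\label{AG}
\frac{\dif}{\dif r}\Phi_{r,s}(X_r)=\nabla\Phi_{r,s}(X_r)\big(\dot X_r-m_r(X_r)\big).
\end{equation}
\end{lemma}

\begin{proof}
The matrix $J_s:=\nabla\Phi_{r,s}(x)$ solves $\dot J_s=\nabla m_s(\Phi_{r,s}(x))J_s$ with $J_r=\Id$. So \eqref{Lip} follows from $\|\nabla m_s\|_\op\le K^2s$ and Gronwall's inequality. Differentiating $\Phi_{u,s}(\Phi_{r,u}(x))=\Phi_{r,s}(x)$ in $u$ at $u=r$ gives $\partial_r\Phi_{r,s}=-(\nabla\Phi_{r,s})\,m_r$. Now \eqref{AG} is the chain rule.
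\end{proof}

We first apply \eqref{AG} to a straight line.

\begin{lemma}\label{LeLaw}
For every $s\ge0$, the vector $Z_s:=\Phi_{0,s}(\xi)$ has the same law as $\xi+s\eta$.
\end{lemma}

\begin{proof}
Let $f\in C_c^1(\R^d)$. By \eqref{Lip}, the field $g_r:=\nabla(f\circ\Phi_{r,s})$ is bounded uniformly in $r\in[0,s]$. With $X_r:=\xi+r\eta$, identity \eqref{AG} gives
$$
f(\xi+s\eta)-f(Z_s)=\int_0^s\big\langle g_r(X_r),\eta-m_r(X_r)\big\rangle\,\dif r.
$$
By \eqref{Shift}, used conditionally on $\eta$, the integrand has expectation $\E\langle g_r(\xi),A_r(\xi,\eta)\rangle$. This is zero by \eqref{Moments}, after conditioning on $\xi$. Thus $\E f(\xi+s\eta)=\E f(Z_s)$.
\end{proof}

\subsection{Random flows of ODEs}

We return to the original variables. Fix $T\in(0,\infty]$ and a schedule $\sigma:[0,T)\to(0,1]$ that satisfies the hypothesis of \cite{Zh24}:
\begin{itemize}
\item[\bf(H)] $\sigma$ decreases strictly and continuously from $\sigma_0=1$ to $\sigma_{T-}=0$, and it has a derivative which is bounded on compact subsets of $[0,T)$.
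\end{itemize}
Put $\beta_t:=1-\sigma_t$, let $\rho_\sigma$ be the density of $N(0,\sigma^2\Id)$, and set
$$
\phi_t(x):=\E\rho_{\sigma_t}(x-\beta_t\eta),\qquad
\cD_t(x):=\frac{\E[\eta\,\rho_{\sigma_t}(x-\beta_t\eta)]}{\phi_t(x)}.
$$
The general form of \eqref{ODE}, read as an integral equation, is
\begin{equation}\label{GODE}
\dot Y_t=b_t(Y_t),\qquad b_t(x):=\frac{\sigma_t'}{\sigma_t}\big(x-\cD_t(x)\big),\qquad Y_0=\xi.
\end{equation}
For $p\in[1,\infty)$ and $q\in[1,\infty]$, let $\cW_{q,p}(\mu,\nu)$ be the infimum of $(\E\|U-V\|_q^p)^{1/p}$ over all couplings $U\sim\mu$, $V\sim\nu$. The next theorem contains \cite[Lemma 2.7 and Theorem 2.8]{Zh24}.

\begin{theorem}\label{ThFlow}
Assume {\bf(H)}, and let $t\in[0,T)$, $p\in[1,\infty)$ and $q\in[1,\infty]$.
\begin{enumerate}
\item[(i)] The field $b_t$ is $C^\infty$, and for $x,y\in\R^d$,
\begin{equation}\label{Mon}
\langle x-y,b_t(x)-b_t(y)\rangle\le\frac{|\sigma_t'|}{\sigma_t}\Big[\frac{K^2\beta_t}{\sigma_t^2}-1\Big]|x-y|^2.
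\end{equation}
Equation \eqref{GODE} has exactly one solution on $[0,T)$, namely
\begin{equation}\label{Scale}
Y_t=\sigma_tZ_{s_t},\qquad s_t:=\beta_t/\sigma_t.
\end{equation}
\item[(ii)] The law $\mu_t$ of $Y_t$ has density $\phi_t$, and
$$
\cW_{q,p}(\mu_t,\mu_0)\le\sigma_t\big[K_q+(\E\|Y_0\|_q^p)^{1/p}\big].
$$
Here, as everywhere, $\mu_0$ in the second argument denotes the target.
\item[(iii)] For all $z\in\R^d$ and $M>0$,
\begin{gather*}
\|Y_t-\beta_tz\|_q\le\sigma_t\|Y_0\|_q+\beta_t\max_{y\in S}\|y-z\|_q,\\
\mathbb P\big(\|Y_t\|_\infty\ge\beta_tK_\infty+\sigma_tM\big)\le1-\big(1-\operatorname{erfc}(M/\sqrt2)\big)^d.
\end{gather*}
\end{enumerate}
\end{theorem}

\begin{proof}
{\it (Step 1).} Expanding the square gives $\rho_{\sigma_t}(x-\beta_ty)=\rho_{\sigma_t}(x)L_{s_t}(x/\sigma_t,y)$, so that $\cD_t(x)=m_{s_t}(x/\sigma_t)$. By Lemma \ref{LeMean}, $\cD_t$ is smooth and Lipschitz with constant $K^2\beta_t/\sigma_t^2$. This yields \eqref{Mon} and, by {\bf(H)}, uniqueness for \eqref{GODE}. Since $s_0=0$ and $s_t'=-\sigma_t'/\sigma_t^2$, the locally Lipschitz path \eqref{Scale} starts at $\xi$ and satisfies
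$$
\dot Y_t=\sigma_t'Z_{s_t}-\frac{\sigma_t'}{\sigma_t}m_{s_t}(Z_{s_t})=b_t(Y_t).
$$
This proves (i).

{\it (Step 2).} By Lemma \ref{LeLaw}, $Y_t$ has the law of $\sigma_t\xi+\beta_t\eta$. This vector has density $\phi_t$ and differs from $\eta$ by $\sigma_t(\xi-\eta)$. Minkowski's inequality gives (ii).

{\it (Step 3).} Since $\sigma_ts_t=\beta_t$,
$$
Y_t-\beta_tz=\sigma_t\xi+\sigma_t\int_0^{s_t}\big(m_r(Z_r)-z\big)\dif r.
$$
The first bound in (iii) follows because $m_r$ lies in the convex hull of $S$. For $z=0$ and $q=\infty$, it shows that the event in the second bound forces $\|\xi\|_\infty\ge M$. The coordinates of $\xi$ are independent, so this has probability $1-(1-\operatorname{erfc}(M/\sqrt2))^d$.
\end{proof}

Theorem \ref{Th1} is the case $\sigma_t=1-t$ and $p=q=2$, with $\sqrt2M$ in place of $M$.

\section{Application to diffusion generative models}

Let the data $\eta_1,\dots,\eta_N$ be independent with law $\mu_0$, and independent of $\xi$. Each realization of $\mu_0^N=\frac1N\sum_j\delta_{\eta_j}$ has compact support, so Section 2 applies to it. Denote the resulting objects by $m^N$, $Z^N$ and $Y^N$. Thus
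$$
m_r^N(x)=\frac{\sum_j\eta_jL_r(x,\eta_j)}{\sum_jL_r(x,\eta_j)},\qquad
\dot Z^N_r=m^N_r(Z^N_r),\quad Z_0^N=\xi,\qquad Y_t^N=\sigma_tZ^N_{s_t}.
$$
The symbols $m$, $A$, $\Phi$, $Z$ and $Y$ still refer to $\mu_0$. Expectations are taken over both $\xi$ and the data.

\begin{lemma}\label{LeCancel}
For every $r\ge0$,
$$
\E\big|(m^N_r-m_r)(Z^N_r)\big|=\E\Big|\frac1N\sum_{j=1}^NA_r(\xi,\eta_j)\Big|\le\frac{2K}{\sqrt N}\,\e^{K^2r^2/2}.
$$
\end{lemma}

\begin{proof}
Condition on the data. By Lemma \ref{LeLaw} for $\mu_0^N$, the law of $Z_r^N$ has density $\ell(x):=\frac1N\sum_jL_r(x,\eta_j)$ with respect to $N(0,\Id)$. By the formula for $m_r^N$,
\begin{equation}\label{Cancel}
\ell(x)\big(m^N_r(x)-m_r(x)\big)=\frac1N\sum_{j=1}^NA_r(x,\eta_j).
\end{equation}
Taking norms, integrating against $N(0,\Id)$ and averaging over the data proves the equality.

Now condition on $\xi$ instead. The vectors $A_r(\xi,\eta_j)$ are then independent and, by \eqref{Moments}, centered. Their average therefore has second moment
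$$
\frac1N\E|A_r(\xi,\eta)|^2\le\frac{4K^2}{N}\,\e^{K^2r^2},
$$
and the Cauchy--Schwarz inequality gives the bound.
\end{proof}

A second use of \eqref{AG} now gives \cite[Theorem 3.2]{Zh24}.

\begin{theorem}\label{ThPart}
Assume {\bf(H)}. For all $N\ge1$ and $t\in[0,T)$,
$$
\E|Y_t-Y_t^N|\le\frac{2K\beta_t}{\sqrt N}\,\e^{K^2\beta_t^2/(2\sigma_t^2)}.
$$
\end{theorem}

\begin{proof}
Integrating \eqref{AG} along $X=Z^N$, we find
$$
Z_s^N-Z_s=\int_0^s\nabla\Phi_{r,s}(Z_r^N)\,(m_r^N-m_r)(Z_r^N)\,\dif r.
$$
By \eqref{Lip} and Lemma \ref{LeCancel},
$$
\E|Z_s^N-Z_s|\le\int_0^s\e^{K^2(s^2-r^2)/2}\,\frac{2K}{\sqrt N}\,\e^{K^2r^2/2}\,\dif r=\frac{2Ks}{\sqrt N}\,\e^{K^2s^2/2}.
$$
Take $s=s_t=\beta_t/\sigma_t$ and multiply by $\sigma_t$.
\end{proof}

Theorem \ref{Th2} is the case $\sigma_t=1-t$.

\end{document}
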